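\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{The sharp order of the stabilization radius for focusing wave equations on boxes with delayed distributed feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $u_{tt}-\Delta u+a(x)u_t=|u|^{p-1}u+h$ on a box in $\R^d$, with Dirichlet conditions and a Lipschitz damping that makes the linear part exponentially stable. The control $h$ acts on the whole domain and has no amplitude constraint. It is computed from measurements that travel at speed $c\in[0,\infty]$ and suffer a further delay $\tau\in(0,1]$. For all $d\ge1$ and $p>1$ we determine, up to constants independent of $\tau$ and $c$, the radius of the largest ball of finite energy histories that some such feedback can stabilize. It is
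\[
\tau^{-\frac{2}{p-1}+\frac{d-2}{2}}\ \max\{\tau,\,1-1/c\}^{\left(\frac1{p-1}-\frac{d-1}{4}\right)_+}
\]
up to and including the energy critical power, and zero above it. On balls larger by a constant factor, no feedback can even prevent blow-up. Thus communication improves the order of the radius exactly when $p$ is below the conformal power and the measurements travel faster than the waves. In three dimensions a single delayed source term attains the optimal order for $3<p\le5$ on boxes, and for $4\le p\le5$ on all smooth bounded domains.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded domain, let $f(u)=|u|^{p-1}u$ with $p>1$, and let $\tau\in(0,1]$ be a time delay. We study the controlled wave equation
\begin{equation}\label{P}
\left\{
\begin{array}{ll}
Lu:=u_{tt}-\Delta u+a(x)u_t=f(u)+h &\quad\text{in }(0,\infty)\times\Omega,\\
u=0&\quad\text{on }(0,\infty)\times\partial\Omega,\\
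u=\phi,\quad u_t=\phi_t&\quad\text{in }[-\tau,0]\times\Omega.
\end{array}
\right.
\end{equation}
We write $U=(u,u_t)$ and $\He=H^1_0(\Omega)\times L^2(\Omega)$. The history $\phi$ belongs to $C([-\tau,0];H_0^1)\cap C^1([-\tau,0];L^2)$ and is measured by
\[
\|\phi\|=\max_{-\tau\le t\le0}\|(\phi(t),\phi_t(t))\|_\He .
\]
We work under the following assumptions.

\medskip
\noindent\textbf{(A1)} $\Omega$ is a box, that is, a product of bounded open intervals.

\smallskip
\noindent\textbf{(A2)} The coefficient $a\ge0$ is Lipschitz, and the semigroup of $Lu=0$ on $\He$ satisfies $\|S(t)\|\le Me^{-\omega t}$ for some $M,\omega>0$.

\medskip
\noindent Assumption (A2) is in force throughout. In some statements (A1) is replaced by

\medskip
\noindent\textbf{(A1$'$)} $\Omega\subset\R^3$ has smooth boundary, and $p\le5$.

\medskip
The control is generated from measurements of $u$. These travel at a speed $c\in[0,\infty]$ and need an additional time $\tau$ to be processed. The actuator at $(t,x)$ therefore knows $u$ on the set
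\[
\I(t,x)=\{(t',x')\in[-\tau,t-\tau]\times\Omega:\ |x-x'|\le c\,(t-\tau-t')\},
\]
with no restriction on $x'$ if $c=\infty$. A \emph{$(\tau,c)$-strategy of radius $R$} assigns to every history with $\|\phi\|\le R$ a global solution $(u,h)$ of \eqref{P}, in the sense of Section \ref{sec_lin}, subject to two rules. The zero history is assigned $(0,0)$. Moreover, for any two assigned solutions and any open set $O\subset(0,\infty)\times\Omega$,
\begin{equation}\label{causal}
u=\tilde u\ \text{ a.e. in }\bigcup_{(t,x)\in O}\I(t,x)\qquad\Longrightarrow\qquad h=\tilde h\ \text{ a.e. in }O.
\end{equation}
Every feedback law that respects the information constraint, preserves the rest state and produces global solutions gives a strategy. The law may be nonlinear, time-dependent or discontinuous. For instance, laws of the form $h=-\alpha(t)b(x)u_t(t-\tau)+g(u(t-\tau))$ satisfy \eqref{causal} with $c=0$. We call laws with $c=0$ \emph{collocated}.

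A strategy is \emph{stabilizing} if there is $K$ such that all its solutions obey $\|U(t)\|_\He\le Ke^{-\omega t}\|\phi\|$ for $t\ge0$. The \emph{stabilization radius} $R(\tau,c)$ is the supremum of the radii of stabilizing $(\tau,c)$-strategies.

Delays can destroy the stability of wave equations \cite{DLP,NP06}, and much work has gone into conditions that preserve it. For semilinear models with superlinear sources, exponential decay has been proved for small data \cite{NP18,KP,PP}. Chellaoua, Boukhatem and Pignotti \cite{CBP} recently extended this theory to right-hand sides $\nabla\psi_1(u(t))+\nabla\psi_2(u(t-\tau))$. Their motivation is that a source produced by a controller acts with a lag. Their proof requires both sources to have small Lipschitz constants on the relevant ball. The resulting radius therefore stays bounded as $\tau\to0$, however $\psi_2$ is chosen. Yet for $\tau=0$ the feedback $h=-f(u)$ stabilizes all data. This raises the question of how small the data really have to be, and which delayed feedback is best.

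For the scalar equation $\dot z=z^2+h$, Krstic \cite{Kr} showed that an input delay rules out global stabilization, and that a predictor recovers essentially all states that survive the first delay interval. For semilinear waves, blow-up out of reach of the control is a known obstruction to controllability \cite{Zu}. Information constraints of the type \eqref{causal} come from the linear theory of distributed control. There, Bamieh and Voulgaris \cite{BV} proved that optimal design is a convex problem when the controller communicates at least as fast as the plant. We know of no earlier result that determines the best region of attraction for a nonlinear wave equation with delayed feedback.

Our main result determines its radius up to constants. Set
\begin{equation}\label{exponents}
\mu=\frac2{p-1}-\frac{d-2}2,\qquad \nu=\frac1{p-1}-\frac{d-1}4,\qquad \delta=\max\Big\{\tau,\,1-\frac1c\Big\},\qquad R_0=\tau^{-\mu}\delta^{\nu_+},
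\end{equation}
where $\nu_+=\max\{\nu,0\}$, $1/0=\infty$ and $1/\infty=0$. The condition $\mu\ge0$ says that $p$ is at most energy critical. The condition $\nu>0$ says that $p$ is below the conformal power $1+\frac4{d-1}$. Under (A1) and (A2), we prove in Theorem \ref{main} that
\begin{equation}\label{law}
C^{-1}R_0\le R(\tau,c)\le CR_0\quad\text{if }\mu\ge0,\qquad\qquad R(\tau,c)=0\quad\text{if }\mu<0,
\end{equation}
with $C$ independent of $\tau$ and $c$. In particular, all speeds $c\le1$ give the same order as collocated feedback. Each fixed $c>1$ gives the same order as instantaneous communication. The two orders differ exactly when $\nu>0$.

The orders in question are $\tau^{s-1}$ with
\[
s=\frac d2-\frac2{p-1}\quad(c>1\text{ fixed}),\qquad
s=\max\Big\{\frac d2-\frac2{p-1},\ \frac{d+1}4-\frac1{p-1}\Big\}\quad(c\le1).
\]
These are the scaling and concentration exponents of Lindblad and Sogge \cite{LS} from the theory of rough solutions. Here they govern a problem with finite energy data. They remain exact for $p$ close to $1$, where $s$ is negative and the local theory of \cite{LS,Tao} does not apply.

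The upper bound in \eqref{law} comes from a thin packet that moves almost at the wave speed and blows up before the control can reach it. The use of Lorentz transformations to lower the norm of a blow-up solution is taken from \cite{LS}, and the blow-up functional is of the type used in \cite{Le,GT}. For the lower bound, we feed back everything that has excited the system, after a delay and with the opposite sign. This is in the spirit of posicast and time delay control \cite{Sm,YI}. Our key point is that such a feedback acts as a high-pass filter. In the Strichartz norms, the solution then behaves like a wave of the single frequency $1/\tau$. For a single frequency, Strichartz estimates reach the two exponents above, as Tao observed in \cite{Tao}.

Section \ref{sec_lin} collects the linear estimates. Sections \ref{sec_up} and \ref{sec_low} prove the upper and the lower bound. Section \ref{sec_3d} treats, in three dimensions, a feedback of the form $\nabla\psi_2(u(t-\tau))$ considered in \cite{CBP}, and covers smooth domains. Section \ref{sec_ex} gives examples. Viscoelastic damping is not considered. Unless stated otherwise, constants depend only on $\Omega$, $a$, $p$, $M$ and $\omega$.

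\section{Solutions and linear estimates}\label{sec_lin}

Under (A1) we identify functions on $\Omega$ with their odd periodic extensions to a torus, and we extend $a$ evenly. We write $B^s_r$ for the Besov space $B^s_{r,2}$ on this torus. For $2\le r<\infty$ one has
\begin{equation}\label{embed}
B^0_r\subset L^r,\qquad H^{s+d(\frac12-\frac1r)}\subset B^s_r.
\end{equation}
The description of $B^s_r$ by first differences and H\"older's inequality give
\begin{equation}\label{chain}
\|f(u)\|_{B^s_{r'}}\le C\|u\|_{L^{\tilde r}}^{p-1}\|u\|_{B^s_r}\qquad\text{if }\ 0<s<1,\quad \frac1r+\frac{p-1}{\tilde r}\le\frac1{r'}.
\end{equation}
A pair $(q,r)$ is \emph{admissible} if $2<q\le\infty$, $2\le r<\infty$ and $\frac2q\le(d-1)(\frac12-\frac1r)$. Its loss of derivatives is
\[
\sigma(q,r)=d\Big(\frac12-\frac1r\Big)-\frac1q .
\]
For $d\ge2$ we put
\[
r_0=\frac{2(d+1)}{d-1},\qquad m=\max\Big\{r_0,\ \frac{(d+1)(p-1)}2\Big\}.
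\]
The pairs $(r_0,r_0)$ and $(m,m)$ are admissible, $\sigma(r_0,r_0)=\frac12$, and $m\ge p+1$. Since $\frac1{r_0'}-\frac1{r_0}=\frac2{d+1}$, estimate \eqref{chain} gives, on intervals $J$ of length at most one,
\begin{equation}\label{conf}
\|f(u)\|_{L^{r_0'}(J;B^{1/2}_{r_0'})}\le C\|u\|^{p-1}_{L^m(J\times\Omega)}\|u\|_{L^{r_0}(J;B^{1/2}_{r_0})}.
\end{equation}

A \emph{global solution} of \eqref{P} is a pair $(u,h)$, with $h$ locally integrable and $U\in C([-\tau,\infty);\He)$, that satisfies the equation in distributions and has the usual Strichartz regularity. Under (A1) with $d\ge2$, this means that for all $T<\infty$
\[
u\in L^m((0,T)\times\Omega),\qquad U\in L^{r_0}\big(0,T;B^{1/2}_{r_0}\times B^{-1/2}_{r_0}\big).
\]
Under (A1$'$) it means that $u\in L^5(0,T;L^{10})$ for all $T<\infty$. For $d=1$ no further condition is imposed.

\begin{lemma}\label{lem_str}
Let $J=[t_0,t_1]$ have length at most one, let $v$ be the solution of a linear Dirichlet problem for $L$ on $J$, and let $V=(v,v_t)$.
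\begin{enumerate}
\item[(i)] Assume \textup{(A1)}. For admissible pairs $(q,r)$ and $(\tilde q,\tilde r)$ with losses $\sigma$ and $\tilde\sigma$,
\begin{equation}\label{str}
\|V\|_{C(J;\He)}+\|V\|_{L^q(J;B^{1-\sigma}_r\times B^{-\sigma}_r)}\le C\Big(\|V(t_0)\|_\He+\|Lv\|_{L^{\tilde q'}(J;B^{\tilde\sigma}_{\tilde r'})}\Big).
\end{equation}
If $d\ge2$ and $V(t_0)=0$, then also
\begin{equation}\label{str0}
\|v\|_{L^{r_0}(J\times\Omega)}\le C\|Lv\|_{L^{r_0'}(J\times\Omega)}.
\end{equation}
\item[(ii)] Let $d=3$ and $\frac1q+\frac3r=\frac12$, with $6\le r<\infty$ under \textup{(A1)} and $6\le r\le14$ under \textup{(A1$'$)}. Then
\begin{equation}\label{str3}
\|V\|_{C(J;\He)}+\|v\|_{L^q(J;L^r)}\le C\big(\|V(t_0)\|_\He+\|Lv\|_{L^1(J;L^2)}\big).
\end{equation}
\end{enumerate}
The constants may depend on the exponents.
\end{lemma}

\begin{proof}
Suppose first that $a=0$. For $d\ge2$, part (i) consists of the Strichartz estimates in $\R^d$ \cite{GV}, which pass to the torus by finite speed of propagation. For $d=1$ it follows from the energy estimate and \eqref{embed}. Part (ii) follows from (i) under (A1). Under (A1$'$) it follows from \cite[Theorem 1.1]{BSS} and Duhamel's formula, since the condition $\frac3q+\frac2r\le1$ of that theorem means $r\le14$.

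For general $a$, treat $av_t$ as a source in $L^1L^2$ and apply Gronwall's lemma. For \eqref{str0}, do the same in $H^{1/2}\times H^{-1/2}$, using that multiplication by $a$ is bounded on $H^{-1/2}$.
\end{proof}

Let $Z(J)$ be the maximum of the $C(J;\He)$ norm and of finitely many of the norms with $q<\infty$ on the left of \eqref{str} or \eqref{str3}. The norms with $q=\infty$ are already controlled by the energy norm. Let $N(J)$ be one of the norms for $Lv$ on the right. For $T>0$ put
\begin{equation}\label{defX}
J_n=[n,n+1]\cap[0,T],\qquad X_T(v)=\sup_{n\ge0}\|e^{\omega t}V\|_{Z(J_n)}.
\end{equation}
The function $T\mapsto X_T(v)$ is continuous and tends to $\|V(0)\|_\He$ as $T\to0$. Split $Lv$ into its restrictions to the intervals $J_n$, and apply Lemma \ref{lem_str} and (A2) to each piece. This gives, with $C$ independent of $T$,
\begin{equation}\label{weighted}
X_T(v)\le C\Big(\|V(0)\|_\He+\sum_{n\ge0}e^{\omega n}\|Lv\|_{N(J_n)}\Big).
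\end{equation}

We also need uniqueness in backward light cones.

\begin{lemma}\label{lem_cone}
Assume \textup{(A1)} or \textup{(A1$'$)}, and let $\Gamma=\{(t,x)\in(0,T)\times\Omega:|x-x_0|<t_0-t\}$. Let $(u,h)$ and $(\tilde u,\tilde h)$ be solutions with $U(0)=\tilde U(0)$ in $\Omega\cap B(x_0,t_0)$ and $h=\tilde h$ in $\Gamma$. Then $u=\tilde u$ in $\Gamma$.
\end{lemma}

\begin{proof}
The difference $w=u-\tilde u$ solves $Lw=Ww$ in $\Gamma$, where $|W|\le p(|u|+|\tilde u|)^{p-1}$. Let $\Gamma_t$ be the part of $\Gamma$ before time $t$. By finite speed of propagation for $L$, the function $w$ coincides in $\Gamma_t$ with the solution of $L\bar w=\mathbf 1_{\Gamma_t}Ww$ with zero data.

Assume (A1) and $d\ge2$. If $w=0$ in $\Gamma_{t_1}$ and $t_1<t\le t_1+1$, then \eqref{str0} gives
\[
\|w\|_{L^{r_0}(\Gamma_t)}\le C\|W\|_{L^{(d+1)/2}((t_1,t)\times\Omega)}\|w\|_{L^{r_0}(\Gamma_t)}.
\]
The first factor on the right is small when $t-t_1$ is small, uniformly in $t_1$. So $w=0$ in $\Gamma$ after finitely many steps. Under (A1$'$), use \eqref{str3} with $w\in L^5L^{10}$ and $W\in L^{5/4}L^{5/2}$. For $d=1$, the potential $W$ is bounded and the energy estimate suffices.
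\end{proof}

\section{Blow-up under every delayed feedback: the upper bound}\label{sec_up}

In this section we assume (A1) or (A1$'$), and we choose the origin inside $\Omega$. Define
\[
\bar c=\max\{1,c\},\qquad \xi(t,x)=t-x_1/\bar c .
\]
The control can create new waves, and these can in turn inform other actuators. The first lemma shows that the control nevertheless stays a time $\tau$ behind a plane front.

\begin{lemma}\label{lem_front}
Let $(u,h)$ be assigned by a $(\tau,c)$-strategy to a history that vanishes where $\xi<\xi_0$. Then $h=0$ where $\xi<\xi_0+\tau$.
\end{lemma}

\begin{proof}
For $(t',x')\in\I(t,x)$ we have $|x_1-x_1'|/\bar c\le t-\tau-t'$, and so $\xi(t',x')\le\xi(t,x)-\tau$. Also, $\xi\le\xi(t,x)$ on the backward light cone of $(t,x)$, because $\bar c\ge1$.

Suppose that $u=0$ on $\{\xi<\alpha\}\subset[-\tau,\infty)\times\Omega$. Comparing with the zero solution in \eqref{causal}, we find $h=0$ on $\{\xi<\alpha+\tau\}$. Lemma \ref{lem_cone} then gives $u=0$ on $\{\xi<\min(\alpha+\tau,\xi_0)\}$. For very negative $\alpha$ the set $\{\xi<\alpha\}$ is empty. Hence finitely many steps give $u=0$ on $\{\xi<\xi_0\}$, and one more use of \eqref{causal} proves the lemma.
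\end{proof}

\begin{theorem}\label{th_up}
Assume \textup{(A1)} or \textup{(A1$'$)}. There is a constant $C$ such that, for all $\tau\in(0,1]$ and $c\in[0,\infty]$, no $(\tau,c)$-strategy has radius $R\ge CR_0$. If $\mu<0$, no $(\tau,c)$-strategy has positive radius.
\end{theorem}

\begin{proof}
We construct a smooth history to which no strategy can assign a global solution.

\emph{Step 1: the history.} Let $\kappa\in(0,1/27)$ be so small that
\begin{equation}\label{kappa}
\overline{B(0,18\kappa)}\subset\Omega,\qquad 2\kappa\|a\|_\infty\le\eta:=\frac{p-1}{6(p+1)}.
\end{equation}
Let $\lambda=\kappa\tau$, $1\le\gamma\le\delta^{-1/2}$ and $\beta=(1-\gamma^{-2})^{1/2}$. Since $\delta\ge\tau$, we have $\lambda\gamma^2\le\kappa$. Writing $x=(x_1,x_\perp)$, we introduce coordinates $(s,y)$ by
\[
t=\lambda\gamma^2(s+\beta y_1),\qquad x_1=\lambda\gamma^2(y_1+\beta s),\qquad x_\perp=\lambda\gamma y_\perp.
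\]
This is a Lorentz transformation composed with a dilation by $\lambda\gamma$, and $y_1=(x_1-\beta t)/\lambda$.

Fix $0\ne\varphi\in C_c^\infty(\{|y|<1\})$, and a smooth function $\zeta$ that vanishes on $(-\infty,-1]$ and equals $1$ near $0$. For a large number $\Lambda$, put
\[
\phi(t,x)=\Lambda(\lambda\gamma)^{-\frac2{p-1}}\,\zeta(t/\lambda)\,\varphi(y),\qquad-\tau\le t\le0.
\]
On the support of $\phi$ we have $t\ge-\lambda$, $|x_1|\le2\lambda$ and $|x_\perp|\le\lambda\gamma$. Each first derivative costs at most a factor $C/\lambda$. Therefore
\begin{equation}\label{size}
\|\phi\|\le C\Lambda(\lambda\gamma)^{-\frac2{p-1}}\lambda^{-1}(\lambda^d\gamma^{d-1})^{1/2}=C\Lambda(\kappa\tau)^{-\mu}\gamma^{-2\nu}.
\end{equation}
Suppose that some strategy assigns a global solution $(u,h)$ to $\phi$.

\emph{Step 2: the packet is not controlled.} We have $\xi\ge-3\lambda$ on the support of $\phi$. By Lemma \ref{lem_front}, $h=0$ on $\{\xi<\tau-3\lambda\}$. Let $Q=\{|s|<6,\ |y|<6\}$. On $\overline Q$ we have $|x|\le18\kappa$. Since $\gamma^2(1-\beta)\le1$ and $0\le1-1/\bar c\le\delta\le\gamma^{-2}$, we also have there
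\[
\xi=\lambda\gamma^2(1-\beta)(s-y_1)+(1-1/\bar c)\,x_1\le24\lambda<\tau-3\lambda .
\]
So $h$ vanishes on $Q^+=Q\cap\{s>-\beta y_1\}$, and on the backward light cones of its points. The function $w=(\lambda\gamma)^{2/(p-1)}u$ thus satisfies
\begin{equation}\label{eqw}
w_{ss}-\Delta_yw=f(w)-G\quad\text{in }Q^+,\qquad G=\lambda\gamma^2a\,(w_s-\beta w_{y_1}).
\end{equation}
By \eqref{kappa}, $|G|\le\eta|\partial w|$, where $\partial w=(w_s,\nabla_yw)$. On the initial plane $\{s=-\beta y_1\}$ we have
\begin{equation}\label{dataw}
w=\Lambda\varphi(y),\qquad w_s=0,\qquad\nabla_yw=\Lambda\nabla\varphi(y).
\end{equation}
These data are supported in $\{|y|\le1,\ |s|\le1\}$, and the change of coordinates preserves light cones. By Lemma \ref{lem_cone}, the restriction of $w$ to $Q^+\cap\{s<3\}$ is supported in $\{|y|\le5,\ s\ge-1\}$.

\emph{Step 3: two local identities.} Set
\[
e=\frac12|\partial w|^2-\frac{|w|^{p+1}}{p+1},\qquad g=ww_s-e,\qquad P=w_s^2-|\nabla_y w|^2+|w|^{p+1}.
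\]
Multiplying \eqref{eqw} by $w$ and by $w-w_s$ gives
\begin{align}
\partial_s(ww_s)-\dv_y(w\nabla_yw)&=P-Gw,\label{id1}\\
\partial_sg-\dv_y\big((w-w_s)\nabla_yw\big)&=P-Gw+Gw_s.\label{id2}
\end{align}
These identities hold on $Q^+$ against test functions $\psi\in C_c^\infty(Q)$, with the boundary terms given by \eqref{dataw}. To check this, mollify $u$ in $x$. The mollified function $u_\varepsilon$ satisfies the identities up to errors obtained by pairing $f(u)_\varepsilon-f(u_\varepsilon)$ with $\psi u_\varepsilon$ and $\psi\nabla_{t,x}u_\varepsilon$.

Under (A1) with $d\ge2$, the first factor is bounded in $L^{r_0'}B^{1/2}_{r_0'}$ by \eqref{conf}, and it tends to zero in $L^{r_0'}_{t,x}$. Hence it tends weakly to zero in the former space. The second factors converge strongly in the dual space $L^{r_0}B^{-1/2}_{r_0}$, so the errors vanish in the limit. Under (A1$'$), or for $d=1$, the first factor tends to zero in $L^1L^2$ on the support of $\psi$, with the same conclusion. All other terms converge because $u\in H^1_{t,x}\cap L^{p+1}_{t,x}$ locally and the data are smooth.

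\emph{Step 4: blow-up.} Let $b=(p+3)/2$ and $E=|\partial w|^2+|w|^{p+1}$. Then
\[
P+be=\Big(1+\frac b2\Big)w_s^2+\Big(\frac b2-1\Big)|\nabla_yw|^2+\Big(1-\frac b{p+1}\Big)|w|^{p+1}\ge3\eta E.
\]
Since $p+1>2$, Young's inequality gives $(b+\eta)|w||\partial w|\le\eta E+C$. Consequently,
\begin{equation}\label{lower}
P-|Gw|-|Gw_s|\ge2\eta E+bg-(b+\eta)|w||\partial w|\ge bg+\eta E-C.
\end{equation}
In this step the constants depend only on $d$, $p$ and $\varphi$.

Multiply \eqref{id2} by $\exp(-bs)$ and integrate over $Q^+\cap\{s<s_1\}$, where $1<s_1<3$. By Step 2 there is no lateral boundary term. The initial plane contributes
\[
\int\exp(b\beta y_1)\Big(\frac{\Lambda^{p+1}|\varphi|^{p+1}}{p+1}-\frac{\Lambda^2}2|\nabla\varphi|^2-\beta\Lambda^2\varphi\,\varphi_{y_1}\Big)dy\ge C^{-1}\Lambda^{p+1}-C\Lambda^2.
\]
By \eqref{lower}, for large $\Lambda$ we obtain
\[
\int_{|y|<6}g(s_1,y)\,dy\ge C^{-1}\Lambda^{p+1}\qquad\text{for a.e. }s_1\in(1,3).
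\]

Now let $I(s)=\int_{|y|<6}ww_s\,dy$. By \eqref{id1}, $I$ is absolutely continuous on $(1,3)$ after modification on a null set. With $\alpha=\frac{2(p+1)}{p+3}>1$, Young's inequality gives $|ww_s|^\alpha\le E$. Hence \eqref{id1}, \eqref{lower} and Jensen's inequality yield, for large $\Lambda$,
\[
I'\ge C^{-1}\big(\Lambda^{p+1}+|I|^\alpha\big)\quad\text{on }(1,3),\qquad\text{and so}\qquad 2\le C\int_\R\frac{dz}{\Lambda^{p+1}+|z|^\alpha}.
\]
This is false for a sufficiently large $\Lambda$ that depends only on $d$, $p$ and $\varphi$.

It remains to choose the parameters in \eqref{size}. Fix $\kappa$, and take $\gamma=\delta^{-1/2}$ if $\nu>0$ and $\gamma=1$ otherwise. Then $\|\phi\|\le CR_0$. If $\mu<0$, take $\gamma=1$ and let $\kappa\to0$. Then $\|\phi\|\to0$.
\end{proof}

\section{Global existence and exponential stability: the lower bound}\label{sec_low}

Until the statement of Theorem \ref{main}, we assume (A1) and $\mu\ge0$. We fix exponents $q,r,k$ and $\sigma=\sigma(q,r)$ as follows.

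If $\nu>0$, let
\[
r=p+1,\qquad\frac1q=\frac{(d-1)(p-1)}{4(p+1)},\qquad k=pq'.
\]
The pair $(q,r)$ is admissible, $\sigma=\frac{(d+1)(p-1)}{4(p+1)}\in(0,\frac12)$, and
\begin{equation}\label{numerology}
\frac pk-\frac pq=1-\frac{p+1}q=(p-1)\nu,\qquad p-(p+1)\sigma=(p-1)(\mu-\nu).
\end{equation}
If $\nu\le0$, then $d\ge2$ and $m=(d+1)(p-1)/2$. We let $q=r=k=m$, so that $\sigma=1-\mu\in[\frac12,1]$.

In both cases $k$ is finite and $1<k\le q$. The norm $Z$ in \eqref{defX} is formed with $(q,r)$ and, for $d\ge2$, also with $(r_0,r_0)$ and $(m,m)$. Since $\sigma(m,m)\le1$, it then controls the $L^m_{t,x}$ norm.

Finally, let $T_*=\tau/\delta$ if $\nu>0$ and $\delta>\tau$, and let $T_*=\infty$ otherwise. We use a collocated feedback up to the time $T_*$.

\subsection{A collocated feedback for system \eqref{P}}

Fix $\rho\in C_c^\infty((1,2))$ with $\rho\ge0$ and $\int\rho=1$. For $\varepsilon>0$ and $t\geq 0$, write
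\[
\rho_\varepsilon(t)=\frac1\varepsilon\rho\Big(\frac t\varepsilon\Big),\qquad\chi_\varepsilon(t)=\int_t^\infty\rho_\varepsilon(s)\,ds,\qquad D_\varepsilon v=v-\rho_\varepsilon*v,
\]
where $(\rho_\varepsilon*v)(t)=\int_0^t\rho_\varepsilon(s)v(t-s)\,ds$. Integration by parts and differentiation give
\begin{align}
D_\varepsilon v&=\chi_\varepsilon*v_t+\chi_\varepsilon(t)v(0),\label{filter}\\
LD_\varepsilon v&=D_\varepsilon Lv-\rho_\varepsilon(t)\big(v_t(0)+av(0)\big)-\rho_\varepsilon'(t)v(0).\label{commute}
\end{align}
Put $\ell=\frac12\tau^{k+1}$, $v_0=\phi(0)-\phi(-\tau)$ and $v_1=\phi_t(0)$. Our feedback is
\begin{equation}\label{feedback}
h=-\rho_\tau*f(u)-\rho_\tau(t)(v_1+av_0)-\rho_\tau'(t)v_0-\big(\rho_\ell'(t)+a\rho_\ell(t)\big)\phi(-\tau).
\end{equation}
It is collocated, because $\rho_\tau$ is supported in $(\tau,2\tau)$ and $\phi(-\tau,x)$ is known at $x$ for all $t>0$. For $t\ge2\tau$ it reduces to the delayed source $-\int\rho_\tau(s)f(u(t-s))\,ds$.

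Let $z$ solve $Lz=0$ with Cauchy data $(\phi(-\tau),0)$. By \eqref{commute}, we obtain a solution of \eqref{P}, \eqref{feedback} by solving
\begin{equation}\label{closed}
u=D_\tau v+D_\ell z,\qquad Lv=f(u),\qquad(v,v_t)(0)=(v_0,v_1).
\end{equation}
The closed loop has at most one solution, by Lemma \ref{lem_cone} applied in steps of length $\tau$.

\begin{lemma}\label{lem_local}
Problem \eqref{closed} has a solution on an interval $[0,T_{\max})$, with $X_T(v)<\infty$ for $T<T_{\max}$. If $T_{\max}<\infty$, then $X_T(v)\to\infty$ as $T\to T_{\max}$.
\end{lemma}

\begin{proof}
Suppose that $v$ is known on $[0,t_0]$. On $[t_0,t_0+\tau]$ the equation reads $Lv=f(v+\bar v)$, where $\bar v=D_\ell z-\rho_\tau*v$ is already known. For $d=1$, the map $f:H^1_0\to L^2$ is Lipschitz on bounded sets, and the claim is classical.

For $d\ge2$, consider a ball of small radius $\varepsilon$ in $L^m_{t,x}\cap L^{r_0}B^{1/2}_{r_0}$. It is complete for the $L^{r_0}_{t,x}$ distance. Take the time interval so short that $\bar v$ and the free solution have norm at most $\varepsilon/2$. By \eqref{conf} and \eqref{str}, the Duhamel map preserves the ball. By \eqref{str0}, its Lipschitz constant is at most $C\varepsilon^{p-1}<1$. This gives the local solution.

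If $X_T(v)$ stays bounded up to a finite time, then $f(u)\in L^{r_0'}B^{1/2}_{r_0'}$ up to that time. So $(v,v_t)$ has a limit in $\He$, and the solution continues.
\end{proof}

The next lemma expresses the filtering effect of the feedback: each derivative that we give up yields a factor $\tau$.

\begin{lemma}\label{lem_filter}
Let $T<T_{\max}$, $T\le T_*$ and $Y=X_T(v)+\|\phi\|$. For $-\sigma\le s\le1-\sigma$ and $n\ge0$,
\begin{equation}\label{highpass}
\|u\|_{L^k(J_n;B^s_r)}\le C\,(\tau/\delta)^{\frac1k-\frac1q}\,\tau^{1-\sigma-s}\,e^{-\omega n}\,Y.
\end{equation}
\end{lemma}

\begin{proof}
If $\nu>0$ then $|J_n|\le\tau/\delta$, and if $\nu\le0$ then $k=q$. In both cases, passing from $L^q(J_n)$ to $L^k(J_n)$ costs at most $(\tau/\delta)^{1/k-1/q}$. By \eqref{weighted}, $X_T(z)\le C\|\phi\|$. All convolution kernels are supported in $[0,2]$. The case $s=1-\sigma$ now follows from \eqref{closed} and Minkowski's inequality.

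For $s=-\sigma$, use \eqref{filter} to write
\[
u=\chi_\tau*v_t+\chi_\ell*z_t+\chi_\tau(t)v_0+\chi_\ell(t)\phi(-\tau).
\]
The kernels $\chi_\tau$ and $\chi_\ell$ have $L^1$ norm at most $2\tau$. So the first two terms are bounded by $C\tau e^{-\omega n}Y$ in $L^q(J_n;B^{-\sigma}_r)$.

The last two terms vanish for $t\ge2$. We have $\|v_0\|_{L^2}\le\tau\|\phi\|$ and $\|v_0\|_{H^1}\le C\|\phi\|$, and $H^{1/q}\subset B_r^{-\sigma}$ by \eqref{embed}. Hence these terms are bounded in $L^kB^{-\sigma}_r$ by
\[
C\big(\tau^{1/k}\tau^{1-1/q}+\ell^{1/k}\big)\|\phi\|\le C\tau\,(\tau/\delta)^{\frac1k-\frac1q}\|\phi\|.
\]
This proves the case $s=-\sigma$. The intermediate cases follow by interpolation.
\end{proof}

\begin{pro}\label{pro_coll}
There are $\varepsilon_0,C>0$, independent of $\tau$ and $c$, with the following property. If $\|\phi\|\le\varepsilon_0R_0$, then the solution of \eqref{P}, \eqref{feedback} exists for all finite $t\in[0,T_*]$, and it satisfies there
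\begin{equation}\label{decay}
\|U(t)\|_\He\le C\big(e^{-\omega t}+\rho_\ell(t)\big)\|\phi\|.
\end{equation}
\end{pro}

\begin{proof}
Let $T$ and $Y$ be as in Lemma \ref{lem_filter}. Suppose first that $\nu>0$. We use \eqref{chain} with $\tilde r=r=p+1$, then \eqref{highpass} with $s=0$ and $s=\sigma$, and then \eqref{numerology}:
\begin{align*}
\|f(u)\|_{L^{q'}(J_n;B^\sigma_{r'})}&\le C\|u\|^{p-1}_{L^k(J_n;L^r)}\|u\|_{L^k(J_n;B^\sigma_r)}\\
&\le C(\tau/\delta)^{\frac pk-\frac pq}\,\tau^{p-(p+1)\sigma}(e^{-\omega n}Y)^p=CR_0^{1-p}(e^{-\omega n}Y)^p.
\end{align*}
If $\nu\le0$, then \eqref{highpass} with $s=0$ gives $\|u\|_{L^m(J_n\times\Omega)}\le C\tau^\mu e^{-\omega n}Y$. By \eqref{conf},
\[
\|f(u)\|_{L^{r_0'}(J_n;B^{1/2}_{r_0'})}\le C\tau^{(p-1)\mu}(e^{-\omega n}Y)^p=CR_0^{1-p}(e^{-\omega n}Y)^p.
\]
The series $\sum_ne^{-(p-1)\omega n}$ converges. So in both cases \eqref{weighted} yields
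\[
Y\le C_1\|\phi\|+C_1R_0^{1-p}Y^p.
\]
For small $\varepsilon_0$, continuity in $T$ gives $Y\le2C_1\|\phi\|$. Existence up to $T_*$ then follows from Lemma \ref{lem_local}. Finally,
\[
u_t=D_\tau v_t+D_\ell z_t-\rho_\tau(t)v_0-\rho_\ell(t)\phi(-\tau),
\]
where $\rho_\tau(t)v_0$ is bounded by $C\|\phi\|$ in $L^2$ and vanishes for $t\ge2$. Together with \eqref{closed}, this gives \eqref{decay}.
\end{proof}

\subsection{Fast communication and the stabilization radius}

\begin{pro}\label{pro_low}
For all $\tau\in(0,1]$ and $c\in[0,\infty]$ there is a $(\tau,c)$-strategy of radius $\varepsilon_0R_0$ whose solutions satisfy \eqref{decay} for all $t\ge0$.
\end{pro}

\begin{proof}
If $T_*=\infty$, the feedback \eqref{feedback} is such a strategy. Otherwise $c>1$ and $T_*=\tau/(1-1/c)\ge\tau$. We use \eqref{feedback} up to the time $T_*$. For $t>T_*$ we put
\begin{equation}\label{exact}
U(t)=S(t-T_*)U(T_*),\qquad h(t)=-f(u(t)).
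\end{equation}
This is a global solution. Since $\rho_\ell(T_*)=0$, it satisfies \eqref{decay} by (A2).

It remains to verify \eqref{causal} near each point $(t_0,x_0)\in O$ with $t_0>T_*$. At such a point $c(t_0-\tau)>t_0$. Hence there is $t_1>t_0$ with
\[
[-\tau,0]\times\big(\Omega\cap B(x_0,t_1)\big)\subset\I(t_0,x_0).
\]
The two histories in \eqref{causal} therefore agree on this set. Let $\Gamma=\{(t,x)\in(0,\infty)\times\Omega:|x-x_0|<t_1-t\}$.

Suppose that $u=\tilde u$ in $\Gamma\cap\{t<j\tau\}$, as is trivially the case for $j=0$. Since \eqref{feedback} is collocated, $h=\tilde h$ in $\Gamma\cap\{t<\min((j+1)\tau,T_*)\}$. By Lemma \ref{lem_cone}, $u=\tilde u$ there as well. So the solutions agree in $\Gamma$ up to the time $T_*$. Afterwards both solve $Lu=0$, and so they agree in all of $\Gamma$. As $\Gamma$ is a neighbourhood of $(t_0,x_0)$, \eqref{exact} gives $h=\tilde h$ near that point.
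\end{proof}

Theorem \ref{th_up} and Proposition \ref{pro_low} together prove our main result. Recall that $\rho_\ell(t)=0$ for $t\ge\tau$.

\begin{theorem}\label{main}
Assume \textup{(A1)} and \textup{(A2)}, let $d\ge1$ and $p>1$, and let $\mu,\nu$ be given by \eqref{exponents}. There is a constant $C$ such that the following holds for all $\tau\in(0,1]$ and $c\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $\mu\ge0$, then
\[
C^{-1}\tau^{-\mu}\max\Big\{\tau,1-\frac1c\Big\}^{\nu_+}\le R(\tau,c)\le C\,\tau^{-\mu}\max\Big\{\tau,1-\frac1c\Big\}^{\nu_+}.
\]
The lower bound is attained by a strategy with $\|U(t)\|_\He\le Ce^{-\omega t}\|\phi\|$ for $t\ge\tau$. This strategy is collocated if $c\le1$ or $\nu\le0$.
\item[(ii)] If $\mu<0$, then $R(\tau,c)=0$.
\end{enumerate}
The upper bounds remain true if only global existence is required in place of decay.
\end{theorem}

\begin{remark}
The last term of \eqref{feedback} causes a short peak of $u_t$ before the time $\tau$, and the height of this peak is not uniform in $\tau$. The feedback of Theorem \ref{th_static} below produces no such peak. For $t\ge2T_*$, the control \eqref{exact} is a predictor feedback, since then $U(t)=S(T_*)U(t-T_*)$. We make no claim about its robustness to model errors.
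\end{remark}

\begin{remark}
The explicit time dependence of \eqref{feedback} is due only to the history. Suppose instead that $\phi=0$ and that an unknown force $F$ is added to the right-hand side of \eqref{P}. The law $h=-\rho_\tau*(Lu-h)$ is linear, time-invariant and collocated, and it does not involve $f$. It leads to $u=D_\tau v$ with $Lv=f(u)+F$. The proof of Proposition \ref{pro_coll} for $c=0$ then applies with $\|\phi\|$ replaced by $\int_0^\infty e^{\omega t}\|F(t)\|_{L^2}\,dt$.
\end{remark}

\section{A single delayed source: three-dimensional domains}\label{sec_3d}

We now let $d=3$, so that $(p-1)\mu=\frac{5-p}2$ and $(p-1)\nu=\frac{3-p}2$. We consider the delayed and saturated cancellation
\begin{equation}\label{static}
h(t)=-f_\tau(u(t-\tau)),\qquad f_\tau(u)=f\big(\max\{-\Theta,\min\{u,\Theta\}\}\big),\qquad\Theta^{p-1}=\kappa\tau^{-2},
\end{equation}
where $\kappa>0$ is a small constant. This feedback is bounded, collocated and time-invariant. It is a source $\nabla\psi_2(u(t-\tau))$ as in \cite{CBP}, with $\psi_2(u)=-\int_\Omega\int_0^{u(x)}f_\tau(s)\,ds\,dx$.

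\begin{theorem}\label{th_static}
Let $d=3$ and $1<p\le5$. Assume \textup{(A2)}, and \textup{(A1)} or \textup{(A1$'$)}. Let $0\le\theta<1$ satisfy $\theta\le\frac{5-p}2$, and under \textup{(A1$'$)} also $\theta\le\frac{7-p}6$. There are $\kappa,\varepsilon_0,C>0$, depending on $\theta$ but not on $\tau\in(0,1]$, such that for
\[
\|\phi\|\le\varepsilon_0\,\tau^{-\theta/(p-1)}
\]
system \eqref{P}, \eqref{static} has a unique global solution, and $\|U(t)\|_\He\le Ce^{-\omega t}\|\phi\|$ for all $t\ge0$.
\end{theorem}

\begin{proof}
On each step of length $\tau$, the control is a known bounded function. By \eqref{str3}, a contraction in $L^5L^{10}$ gives a local solution, which continues as long as this norm is finite. Since $Lu\in L^1L^2$ locally in time, the solution has the regularity required in Section \ref{sec_lin}. It is unique by Lemma \ref{lem_cone}.

Let $r=2(p-\theta)/(1-\theta)$. Under (A1$'$), the hypothesis $\theta\le\frac{7-p}6$ means that $r\le14$. If $r>6$, define $q$ by
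\[
\frac1q=\frac12-\frac3r=\frac{p+2\theta-3}{2(p-\theta)}\le\frac1{p-\theta}.
\]
Form $X_T(u)$ with the norm $L^5L^{10}$ and, if $r>6$, with $L^qL^r$. If $r\le6$, the energy controls $L^\infty L^r$. In either case, with $Y=X_T(u)+\|\phi\|$,
\begin{equation}\label{two}
\int_{J_n}\|u\|_{L^r}^{p-\theta}dt\le C(e^{-\omega n}Y)^{p-\theta},\qquad\|u(t)-u(t-\tau)\|_{L^2}\le C\tau e^{-\omega t}Y.
\end{equation}

Write $Lu=g_1+g_2$, where $g_1=f(u)-f_\tau(u)$ and $g_2(t)=f_\tau(u(t))-f_\tau(u(t-\tau))$. Since $|g_1|\le\Theta^{p-5}|u|^5$,
\[
\|g_1\|_{L^1(J_n;L^2)}\le\Theta^{p-5}(e^{-\omega n}Y)^5.
\]
The function $f_\tau$ has Lipschitz constant $p\kappa\tau^{-2}$. So \eqref{two} gives
\begin{equation}\label{early}
\|g_2(t)\|_{L^2}\le C\kappa\tau^{-1}e^{-\omega t}Y\qquad(0\le t\le T).
\end{equation}
We use this bound for $t\le\tau$. For $t>\tau$ we use instead
\[
|f_\tau(\alpha)-f_\tau(\beta)|\le|f(\alpha)-f(\beta)|\le C|\alpha-\beta|^\theta(|\alpha|+|\beta|)^{p-\theta}.
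\]
Since $\frac\theta2+\frac{p-\theta}r=\frac12$, H\"older's inequality and \eqref{two} give
\[
\|g_2\|_{L^1(J_n\cap(\tau,\infty);L^2)}\le C\tau^\theta(e^{-\omega n}Y)^p.
\]
Inserting these bounds into \eqref{weighted}, we obtain
\begin{equation}\label{boot}
Y\le C\|\phi\|+C\kappa Y+C\Theta^{p-5}Y^5+C\tau^\theta Y^p.
\end{equation}
Choose $\kappa$ so that $C\kappa\le\frac12$. Because $\theta\le\frac{5-p}2$,
\[
\Theta^{p-5}Y^4=\kappa^{-\frac{5-p}{p-1}}\big(\tau^{\frac{5-p}2}Y^{p-1}\big)^{\frac4{p-1}}\le\kappa^{-\frac{5-p}{p-1}}\big(\tau^\theta Y^{p-1}\big)^{\frac4{p-1}}.
\]
For small $\varepsilon_0$, continuity in $T$ now gives $Y\le C\|\phi\|$ on the whole interval of existence. The solution is therefore global and decays as claimed.
\end{proof}

On a box with $3<p\le5$ we may take $\theta=\frac{5-p}2$. By Theorem \ref{th_up}, no delayed feedback, at any communication speed, then improves on the radius of \eqref{static} by more than a constant factor. On a box with $p\le3$, any $\theta<1$ is allowed. So \eqref{static} comes within an arbitrarily small power of $\tau$ of the optimal order $\tau^{-1/(p-1)}$ for $c\le1$. For smooth domains we obtain the following result.

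\begin{theorem}\label{th_smooth}
Assume \textup{(A1$'$)} and \textup{(A2)}, and fix $c\in[0,\infty]$. If $4\le p\le5$, or if $c>1$, there is a constant $C$, possibly depending on $c$, such that
\[
C^{-1}\tau^{-\frac{5-p}{2(p-1)}}\le R(\tau,c)\le C\,\tau^{-\frac{5-p}{2(p-1)}}\qquad\text{for all }\tau\in(0,1].
\]
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{th_up}, since $\delta\le1$. For $p\ge4$ we have $\frac{5-p}2\le\frac{7-p}6$, so Theorem \ref{th_static} applies with $\theta=\frac{5-p}2$.

For $c>1$, use \eqref{static} up to the time $T_*=\tau/(1-1/c)$, and estimate $g_2$ by \eqref{early} on all of $[0,T_*]$. In place of \eqref{boot} we obtain
\[
Y\le C\|\phi\|+C(1-1/c)^{-1}\kappa Y+C\Theta^{p-5}Y^5.
\]
Take $\kappa$ small in terms of $c$. Then $Y\le C\|\phi\|$ on $[0,T_*]$ whenever $\tau^{(5-p)/2}\|\phi\|^{p-1}$ is small enough. For $t>T_*$ use \eqref{exact}. Condition \eqref{causal} is verified as in the proof of Proposition \ref{pro_low}.
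\end{proof}

For smooth domains with $p<4$ and $c\le1$, the bounds of Theorems \ref{th_up} and \ref{th_static} do not match, and we do not know the order of $R(\tau,c)$.

\section{Examples}\label{sec_ex}

In these examples $\Omega$ is a box and $a$ satisfies (A2). For instance, $a$ may be a positive constant. The symbol $\asymp$ means equality up to constants independent of $\tau$.

\subsection{String and membrane with a cubic source}

Let $p=3$. For the string, $\mu=\frac32$ and $\nu=\frac12$. For the rectangular membrane, $\mu=1$ and $\nu=\frac14$. Theorem \ref{main} gives the following orders of $R(\tau,c)$.
\[
\begin{array}{c|c|c}
 & 0\le c\le1 & c>1\text{ fixed}\\ \hline
d=1&\tau^{-1}&\tau^{-3/2}\\
d=2&\tau^{-3/4}&\tau^{-1}
\end{array}
\]
A network that transmits measurements at the wave speed thus gains only a constant factor over purely local control. Any faster network gains a power of the delay. The gain sets in when $c-1$ exceeds a multiple of $\tau$.

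\subsection{Three-dimensional waves with power sources}

Let $d=3$. For $p=2$ we have $R\asymp\tau^{-1}$ if $c\le1$, and $R\asymp\tau^{-3/2}$ for fixed $c>1$. For $p=3$ we have $R\asymp\tau^{-1/2}$ for every $c$. Equivalently, for large $\mathcal E$, the largest delay at which all histories with $\|\phi\|^2\le\mathcal E$ can be stabilized is of order $1/\mathcal E$.

For $p=5$ we have $R\asymp1$. The feedback $h=-u^5$ without delay stabilizes all data. With any positive delay, however small, no feedback prevents blow-up on a certain ball whose radius does not depend on the delay. For $p>5$, no delayed feedback prevents blow-up on any ball of the energy space centred at the origin.

\end{document}
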